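\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{cite}
\usepackage{enumerate}

\title{\LARGE \bf
Limits of Swarm Bug Algorithms:\\ Path Length, Last Arrival, and Communication
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic swarms of $n$ tactile agents that must reach a target at distance $D$ among unknown planar obstacles. Let $P$ be the total perimeter of the obstacles that meet the disc of radius $D$ about the target. Johansson and Markdahl showed that the first agent may need time arbitrarily close to $D+P/2$, and that their algorithm SwarmBug1 attains this bound on each fixed scene as $n\to\infty$. We determine exactly when a finite swarm attains the bound in path length: $k$ agents can always be brought to the target, with no agent walking more than $D+P/2$, if and only if $n\geq\max\{4,k+2\}$. We also prove two lower bounds on travel time that hold for every swarm size. For the last arrival, the coefficient of $P$ is at least $1$, and two agents attain this value. Without communication, the coefficient for the first arrival is at least $1/2+1/300$, already in scenes with $O(\log n)$ obstacles. The lower bounds allow arbitrary motion. They remain true with all obstacles counted in $P$ for algorithms that leave obstacle boundaries only inside the disc, such as SwarmBug1 and SwarmBug2.
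\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

Bug algorithms guide a robot to a target using only its coordinates and a touch sensor, which makes them attractive for swarms of small robots. Their guarantees have the form $D+cP$, where $D$ is the distance to the target and $P$ is a sum of obstacle perimeters. For one robot at full speed, such a guarantee describes both travel time and path length. In a swarm the two differ, since some agents can wait while others explore. Both are of interest: the time limits the mission, and the longest path determines the battery that each robot must carry. We ask how far the known swarm guarantees can be improved in these two measures.

\subsection{Related work}

Lumelsky and Stepanov \cite{LS} introduced the model. For one agent they proved a lower bound with $c=1$ and showed that Bug1 achieves $c=3/2$. Single-agent lower bounds were studied further in \cite{SV}, and \cite{survey} is a survey. Pairs of robots that pass an obstacle on opposite sides were used in \cite{Sarid}, with a competitive analysis. In \cite{Kandathil}, two robots explore each boundary while the others save energy by waiting.

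The closest work is that of Johansson and Markdahl \cite{JM}. They observed that $c\geq1/2$ for every swarm, because even the shortest path can be that long. For their algorithm SwarmBug1, with $n$ agents of unit speed arranged in pairs, they bounded the first and last arrival times by
\begin{align}
t_1&\leq D+\tfrac12\sum\big[p_i+\min(2\bar p/n,p_i)\big],\label{eq:JM1}\\
t_n&\leq t_1+\tfrac12\bar p,\label{eq:JM2}
\end{align}
where the $p_i$ are the obstacle perimeters and $\bar p=\max p_i$. The coefficient $1/2$ is thus reached as $n\to\infty$, by agents that communicate at a distance. Their algorithm SwarmBug2 reaches it on restricted scenes, with a swarm whose size is exponential in the number of boundary crossings of the start--target line. No lower bound for general algorithms in \cite{JM} depends on the swarm size, on the number of agents that must arrive, or on communication.

Our main algorithm borrows the exploring pair from \cite{Sarid,Kandathil,JM} and the choice of leave point from face routing \cite{KSU}. Its accounting is related to that of Cosson \cite{Cosson}, where two agents share one depth-first search of a graph. The cost of forbidding communication was studied for tree exploration in \cite{FGKP}.

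\subsection{Contributions}

Algorithms are deterministic and, as in \cite{LS}, $P$ counts the obstacles that meet the disc of radius $D$ about the target. Our results are the following.

\begin{itemize}
\item We give an algorithm, RelayBug, that brings all but two of $n\geq4$ agents to the target while no agent walks more than $D+P/2$. In path length, four agents therefore attain the lower bound of \cite{JM} exactly.

\item We show that neither the number four nor the number two can be reduced. If $n\leq3$, or if all but one agent must arrive, then the coefficient exceeds $1/2$ by an absolute constant. This holds for path length and hence for time.

\item We show that the optimal coefficient for the last arrival is exactly $1$ for every $n\geq2$. In particular, the term $\bar p/2$ in \eqref{eq:JM2} cannot be replaced by a smaller multiple of $\bar p$ in any algorithm that satisfies \eqref{eq:JM1} for all even $n$.

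\item We show that without communication the coefficient for the first arrival is at least $1/2+1/300$, whatever the size of the swarm.
\end{itemize}

The sum in \cite{JM} runs over all obstacles. The first and third results hold with that sum as well. The second and fourth carry over for algorithms that leave boundaries only inside the disc; see Remark~\ref{rem:all}. The constants in these two results are not optimized.

\section{SYSTEM MODEL}

A \emph{scene} consists of a start point $S$, a target point $T$, and finitely many disjoint compact obstacles that contain neither point. We write $D=\|S-T\|$ and call the segment $ST$ the \emph{$M$-line}. Each obstacle is bounded by a rectifiable simple closed curve that meets the $M$-line in finitely many points. Let $\Delta$ be the closed disc of radius $D$ about $T$, and let $P$ be the total perimeter of the obstacles that meet $\Delta$.

The $n$ agents are points that start at $S$ and know their own coordinates and those of $T$. They move at speed at most one, in any direction, and may touch obstacles but not enter them. Except in Section~\ref{sec:silent}, they share their observations instantly. Sensing is tactile: if a scene is changed outside a neighborhood of the points visited up to some time, then the run up to that time does not change.

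Let $t_k$ be the time at which the $k$th agent reaches $T$, and let $\ell_k$ be the largest distance walked up to that time by any of the $n$ agents. Both are infinite if fewer than $k$ agents arrive. Since $\ell_k\leq t_k$, every lower bound on $\ell_k$ is also a lower bound on $t_k$.

\begin{remark}\label{rem:all}
Suppose that, under some algorithm, an agent outside $\Delta$ is always on an obstacle boundary. This is true of Bug1, Bug2, SwarmBug1, SwarmBug2, and the algorithms of Section~\ref{sec:relay}. Such an algorithm never touches an obstacle disjoint from $\Delta$, so these obstacles can be deleted without changing the run. For such algorithms, all our lower bounds therefore hold in scenes where $P$ is the total perimeter of all obstacles.
\end{remark}

\section{UNIVERSAL LOWER BOUNDS}

The bounds below contain an arbitrary constant $K\geq1$. This shows that they cannot be evaded by allowing a larger multiple of $D$.

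\subsection{The last agent}

The first bound adapts the truncation argument of \cite{LS}.

\begin{theorem}\label{thm:last}
For every $n\geq1$, every algorithm, and all $K\geq1$ and $0<\varepsilon<1$, there is a scene with a single rectangular obstacle, of perimeter $P$, in which
\[
\ell_n\geq KD+(1-\varepsilon)P.
\]
\end{theorem}

\begin{proof}
Fix a small $\eta>0$ and put $S=(0,-2\eta)$ and $T=(0,2\eta)$. The rectangle $Q_a=[-a-\eta,1]\times[-\eta,\eta]$ has perimeter $2a+2+6\eta$. Run the algorithm with the obstacle $Q_A$, where $A=2/\varepsilon$. We may assume that all agents arrive. Let $-a\leq0$ be the least abscissa visited, and consider an agent that visits it.

If $a\geq A$, this agent walks at least $2A\geq(1-\varepsilon/2)(2A+2)$. If $a<A$, replace $Q_A$ by $Q_a$, which does not change the run. The agent passes the obstacle on the right, so it walks at least $2a+2$. In both cases $\ell_n\geq(1-\varepsilon/2)(P-6\eta)$. As $P\geq2$ and $D=4\eta$, it suffices to choose $\eta$ small in terms of $K$ and $\varepsilon$.
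\end{proof}

\begin{remark}
With one obstacle, \eqref{eq:JM1} and \eqref{eq:JM2} give $t_n\leq D+(1+1/n)P$. A smaller multiple of $\bar p$ in \eqref{eq:JM2} would contradict Theorem~\ref{thm:last} for large $n$.
\end{remark}

\subsection{Constructed scenes}

The other two bounds use scenes made of thin corridors. We describe them by connected graphs with edge lengths, called \emph{mazes}. Each edge consists of two half-edges, called \emph{ports}. The \emph{depth} of a point in a port is its distance along the port from the port's vertex.

Fix $\Lambda>0$. We start with the vertex $S$ and a list containing its two ports, and apply the following operations.
\begin{itemize}
\item \emph{Add} a vertex with four ports. Two of them go to the front of the list and two to the back.
\item \emph{Join} two ports that are neighbors in the list. Each receives a length in $[0,\Lambda]$, their far ends are identified, and they leave the list.
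\end{itemize}
Every new vertex is attached at once by a join. The ports still in the list are \emph{open}, and are regarded as dead ends of length $\Lambda$. To \emph{finish} a maze with a nonempty list, we create the vertex $T$ with one port at each end of the list, join these two ports to their neighbors, and join the remaining ports in pairs. The total length of a finished maze $G$ is denoted by $|G|$.

\begin{lemma}\label{lem:scene}
Fix $\Lambda$, $N$, and $\varepsilon>0$. There are points $S,T$ with $D\leq\varepsilon$ such that every maze $G$ with at most $N$ added vertices has a polygonal drawing, and a map $\pi$ from the free region containing $S$ onto $G$, with the following properties.
\begin{enumerate}[(a)]
\item We have $\pi(S)=S$, and $\pi$ does not increase the length of any path.
\item If $G$ is finished, then its drawing is a scene, $\pi(T)=T$, and $P\leq|G|+\varepsilon$.
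\item Choose a number $z_q<\Lambda$ for each open port $q$, and call a point \emph{early} unless $\pi$ maps it to depth more than $z_q$ in an open port $q$. Further operations, including finishing, that give each such $q$ a length of at least $z_q$ change neither the drawing near early points nor $\pi$ at early points.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $T=(0,0)$ and $S=(-D,0)$. We carve thin corridors in the solid rectangle $[-6D,-D/2]\times[-3D,3D]$, whose exterior is free. All positions and widths below are fixed in advance, independently of $G$.

Choose $-D=x_0<x_1<\dots<x_N<-D/2$. The $j$th vertex, with $S$ numbered $0$, is a vertical slot at abscissa $x_j$. Its ports are corridors that run left from the slot to the abscissa $-4D$. Front ports have heights in $(D,2D)$, back ports have heights in $(-2D,-D)$, and $S$ has one port of each kind. Later ports lie farther from the horizontal axis, so the vertical order is the order of the list. Each slot ends at its own outermost ports, and later ports therefore pass above or below it. The ports of $T$ start on the right side of the rectangle, at heights $\pm2D$.

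A join connects the left ends of two ports by a corridor that goes left, then vertically, and then right. It extends to the left by a quarter of the difference in height. The height intervals of joined pairs are nested or disjoint, so no corridors cross.

Between the abscissas $-2D$ and $-3D$, each port follows a fixed square wave of small amplitude. Progress along the wave is measured on its vertical strokes only, excluding the corners. The wave is fine enough that the available progress exceeds $\Lambda$ by more than two periods. A port of length $\lambda$ follows the wave for between one and two periods beyond progress $\lambda$, and then continues straight at its own height.

The map $\pi$ sends a slot to its vertex, a point of a port to depth $\min(\lambda,\text{progress})$, and a joining corridor to the common end of its two ports. In a finished maze it sends the exterior to $T$. It is continuous, and on each piece it is either constant or a projection onto the axis of a stroke. This proves (a). Further operations only carve corridors away from the early points and alter waves beyond depth $z_q$, which proves (c).

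If $G$ is finished, the free space is connected. The obstacles are then disjoint simple polygons, one for each face of $G$. All degrees in $G$ are even, so the faces can be colored black and white with different colors on the two sides of each edge. The disc $\Delta$ meets obstacles only in the bands between consecutive slots and in the band to the right of the last slot. The bands on the two sides of an added vertex occupy opposite corners at that vertex, so all these bands have the same color. Hence at most one wall of each port counts toward $P$. A wall of a port of length $\lambda$ has length at most $\lambda+O(D)$, and the other walls have total length $O((N+1)D)$. Taking $D$ small proves (b).
\end{proof}

From now on we identify each agent with its image under $\pi$ and measure its path in the maze. By (a), this can only underestimate the distance walked. By (c), we may build the maze while the algorithm runs, provided that no port is made shorter than the depth to which it has been visited.

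\subsection{Three agents, or at most one agent left behind}

\begin{theorem}\label{thm:three}
Let $1\leq k\leq n$, and suppose that $n\leq3$ or $k\geq n-1$. For every algorithm and every $K\geq1$, there is a polygonal scene in which
\[
\ell_k>KD+\big(\tfrac12+10^{-6}\big)P,
\]
where $P$ counts the obstacles that meet $\Delta$.
\end{theorem}

The idea is that two explorers at opposite ends of the known part of a maze use up the whole budget $P/2$, so neither can afford to retrace its steps. An explorer that cannot retrace can be led past the way to $T$, unless a second agent is able to come to its side. We then show that one spare agent cannot remain available to both explorers.

Since idle agents can be added and $\ell_k$ is nondecreasing in $k$, it suffices to treat the case $n=3$, $k=1$ and the case $n\geq4$, $k=n-1$. For the rest of this subsection, suppose that some algorithm violates the theorem. Apply Lemma~\ref{lem:scene} with $\Lambda=2\cdot10^5$, $N=4$, and $\varepsilon=1/(10K)$. Every finished maze with $|G|\leq\Lambda$ then satisfies
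\begin{equation}\label{eq:final}
\ell_k\leq|G|/2+1.
\end{equation}

The \emph{tip} of a port is its deepest visited point, and the depth of the port is the depth of its tip. Unless stated otherwise, a port is cut at its tip when it is joined. Let $E$ be the sum of the depths of all ports, open or joined. We can finish the maze at any moment with $|G|=E$. Hence, at every moment,
\begin{equation}\label{eq:budget}
\text{each agent has walked at most } E/2+1.
\end{equation}
This requires $E<\Lambda$. However, $E$ is continuous in time, and the estimates derived from \eqref{eq:budget} below keep it under $1.6\cdot10^5$, so the requirement never fails.

Moreover, in a fixed unfinished maze the depths of the open ports cannot stay below a constant smaller than $\Lambda$ forever. Otherwise, finishing with these ports at length $\Lambda$ would give a scene in which no agent arrives. For this reason, each wait below comes to an end.

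For an agent $j$ and an open port $q$, let $c_j(q)$ be the distance that $j$ has walked plus its current distance in the maze to the tip of $q$. For $\theta\geq0$, a position is \emph{$\theta$-balanced} if there are exactly two open ports $f,g$ and
\[
c_j(f),\,c_j(g)\geq E/2-\theta\qquad\text{for all } j.
\]
Given such a position, let $B$ be the current value of $E/2$, put $u=2\theta+3$, and choose $\sigma>u$. By symmetry, let the list be $(g,f)$. The \emph{trap at $f$ of size $\sigma$} is the following rule for continuing the maze.

\begin{enumerate}[1)]
\item Add a vertex $v$ and join $f$ to the neighboring port of $v$. Write the list as $(q_1,q_2,g,q_3)$. The first agent to be at $v$ from now on is the \emph{scout}.

\item Wait until some $q_i$ has depth $u$. If it is $q_2$ or $q_3$, call this port the \emph{exit}. If it is $q_1$, add a vertex $w$, join $q_1$ to the neighboring port of $w$, and write the list as $(r_1,q_2,g,q_3,r_2,r_3)$.

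\item If $w$ was added, wait until some $r_i$ has depth $u$, and then act according to the following table.
\end{enumerate}
\begin{center}
\begin{tabular}{c|c|c|c}
port of depth $u$ & join & new list & exit\\ \hline
$r_1$ & $r_1,q_2$ & $(g,q_3,r_2,r_3)$ & $q_3$\\
$r_2$ & $q_3,r_2$ & $(r_1,q_2,g,r_3)$ & $q_2$\\
$r_3$ & $q_3,r_2$ & $(r_1,q_2,g,r_3)$ & $r_3$
\end{tabular}
\end{center}
In every case the exit is a neighbor of $g$. The trap is \emph{interrupted} as soon as a second agent is at $v$. If the exit reaches depth $\sigma$ before this happens, we join it to $g$ and say that the trap \emph{closes}. We call $v$ and, if present, $w$ the \emph{trap vertices}.

\begin{lemma}\label{lem:trap}
The trap is eventually interrupted or closes, and up to that time $E/2\leq B+\sigma+4u$. If it closes, the following hold.
\begin{enumerate}[(i)]
\item The two remaining open ports belong to trap vertices and have depth less than $u$.
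\item Any continuation of the scout's path to a trap vertex has total length at least $B+2\sigma-2u$.
\item For any other agent $j$, such a continuation has total length at least $\min\{c_j,B+2\sigma-2u\}$, where $c_j$ is the value of $c_j(f)$ when the trap was set.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be the sum of the depths of the ports at the trap vertices, and let $z$ be the increase in the depth of $g$. Then $E/2=B+(X+z)/2$. If $z>0$, the agent that reached the tip of $g$ has walked at least $B-\theta+z$. So \eqref{eq:budget} gives
\begin{equation}\label{eq:z}
z\leq X+2\theta+2,
\end{equation}
which is also true if $z=0$.

Only the scout has entered the ports counted in $X$. Write the distance that it has walked since reaching $v$ as $X+W$. Then $W$ is at least the total length of the parts that it has walked more than once. By \eqref{eq:budget},
\[
B-\theta+X+W\leq B+(X+z)/2+1.
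\]
Together with \eqref{eq:z} and $W\geq0$, this yields
\begin{equation}\label{eq:W}
W\leq2\theta+2<u,\qquad z\geq X-u.
\end{equation}

Thus the scout never walks twice through a port of depth $u$. If it chooses $q_2$, $q_3$, or $r_3$, it stays in that port, which is the exit. If it chooses $q_1$, it cannot return to $v$ before choosing some $r_i$. If it then chooses $r_1$ or $r_2$, it cannot return to $w$, and the exit is the only open port at $v$.

Apart from the exit, at most two of the ports counted in $X$ have therefore not been walked twice up to their tips, and each of these has depth at most $u$. The others have total depth at most $W<u$. This gives (i) and $X\leq\sigma+3u$. By \eqref{eq:z}, $E/2\leq B+\sigma+4u$. All depths are bounded, so the trap must end.

Suppose that it closes. Then $X\geq\sigma$, and $z\geq\sigma-u$ by \eqref{eq:W}. The scout is at the tip of the exit and has walked at least $B-\theta+\sigma$. To reach a trap vertex it must traverse either the exit or the new part of $g$. Since $\theta<u$, this proves (ii).

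Any other agent $j$ first reaches a trap vertex either through $f$ or through the exit. In the first case its total length is at least $c_j$. In the second it passes the old tip of $g$, the new part of $g$, and the exit, so its total length is at least $B-\theta+z+\sigma$. This proves (iii).
\end{proof}

\begin{lemma}\label{lem:two}
In a $\theta$-balanced position, for each open port $f$, at least two agents satisfy
\[
c_j(f)\leq E/2+12(2\theta+3).
\]
\end{lemma}

\begin{proof}
Suppose that at most one does, and set a trap at $f$ of size $\sigma=7u$. By Lemma~\ref{lem:trap} and \eqref{eq:budget}, no agent has walked more than $B+11u+1<B+12u$ when the trap ends. So at most one agent reaches $v$, and the trap closes. Every agent other than the scout has $c_j>B+12u$.

Now finish the maze. Every path to $T$ from an agent's position passes a trap vertex. By Lemma~\ref{lem:trap}, an arriving agent has walked at least $B+12u>|G|/2+1$, contrary to \eqref{eq:final}.
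\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Put $R=30000$ and $\sigma=2000$. Wait until one port $f$ of $S$ has depth $R$. By \eqref{eq:budget}, the other port $g$ has depth between $R-2$ and $R$. The position is $1$-balanced, with $R-1\leq B\leq R$ and $u=5$. Set a trap at $f$ of size $\sigma$. When it ends,
\begin{equation}\label{eq:E1}
E/2\leq R+\sigma+20.
\end{equation}

\emph{Case 1: the trap is interrupted.} Two agents have been at $v$. Join neighboring ports on each side of $g$ for as long as possible. The list has even length, so $g$ and exactly one other port $f'$ remain. Every path from $v$ to $g$ still passes $S$. Hence these two agents have $c_j(g)\geq3R-2$.

If $k=n-1$, finish the maze with $f'$ cut at distance $R$ beyond its tip. Then $|G|/2+1\leq\frac32R+\sigma+21<2R$. Each of the two agents needs total length at least $2R$ to reach $T$, and one of them must arrive. This contradicts \eqref{eq:final}.

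If $n=3$, note that both tips are at distance at least $R-2$ from $S$. By \eqref{eq:E1}, the position is $2022$-balanced. Lemma~\ref{lem:two} gives two agents with
\[
c_j(g)\leq R+2020+12\cdot4047<3R-2.
\]
Together with the two agents that have been at $v$, this makes four agents, a contradiction.

\emph{Case 2: the trap closes.} When the trap was set, the scout had $c_j(f)\leq R+1$, while the agent that had visited the tip of $g$ had $c_j(f)\geq3R-4$. These two agents are thus distinct, and we call them \emph{late}. By Lemma~\ref{lem:trap}, a late agent can from now on be at a trap vertex only after walking at least $R+2\sigma-11$ in total. If $k=n-1$, we finish the maze at once, and \eqref{eq:E1} contradicts \eqref{eq:final}.

Let $n=3$. Wait until one of the two open ports, $f'$, has depth $3\sigma$. Let $y\leq3\sigma$ be the depth of the other port, $g'$. By \eqref{eq:E1},
\begin{equation}\label{eq:E2}
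E/2\leq R+\tfrac52\sigma+\tfrac12y+20.
\end{equation}
We apply \eqref{eq:budget} and \eqref{eq:E2} to the agents that reached the two tips.

A late agent at the tip of $f'$ would have walked at least $R+5\sigma-11$, which is too much. So the third agent is there. It has walked at least $R+3\sigma$, and hence $y\geq\sigma-42$. In particular, the tip of $g'$ was reached after the trap closed. It was not reached by the third agent, which would then have walked at least $R+3\sigma+2y$. So a late agent reached it and has walked at least $R+2\sigma-11+y$. It follows that $y\leq\sigma+64$, and thus $E/2\leq R+3\sigma+52$.

The third agent now has $c_j(f'),c_j(g')\geq R+3\sigma$. The late agents have
\[
c_j(g')\geq R+3\sigma-53,\qquad c_j(f')\geq R+5\sigma-11.
\]
The position is therefore $105$-balanced. Lemma~\ref{lem:two} gives two agents with
\[
c_j(f')\leq R+3\sigma+52+12\cdot213<R+5\sigma-11.
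\]
Neither of them is late, which is impossible when $n=3$.
\end{proof}

\subsection{Swarms without communication}\label{sec:silent}

An algorithm is \emph{silent} if the motion of each agent depends only on its index and its own observations of the obstacles. The agents may run different programs and have unlimited memory.

\begin{theorem}\label{thm:silent}
For every $n\geq2$, every silent algorithm, and every $K\geq1$, there is a polygonal scene with $O(\log n)$ obstacles in which each agent that reaches $T$ walks more than
\[
KD+\big(\tfrac12+\tfrac1{300}\big)P,
\]
where $P$ counts the obstacles that meet $\Delta$. In particular, $t_1$ exceeds this value.
\end{theorem}

\begin{proof}
We build a random maze from $m$ independent stages and use Lemma~\ref{lem:scene} with $\Lambda=4$ and $N=3m$. A stage begins with two open ports $(g,f)$ at a vertex $s$. It adds three vertices $v,w,s'$ and ends with two open ports at $s'$.

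When a vertex is added to a list $(g,f)$, the list becomes $(e_1,e_2,g,f,e_3,e_4)$. Both old ports can be joined to the new vertex in three ways:
\[
\{e_2g,\ fe_3\},\qquad\{fe_3,\ ge_4\},\qquad\{e_2g,\ e_1f\}.
\]
In a \emph{plain stage}, each of $v$ and $w$ is attached in one of these ways, and $s'$ is attached in the first way. The two ports of $w$ that lead to $s'$ have length $3$, their partners at $s'$ have length $0$, and all other ports have length $1$. There are nine plain stages. Each has total length $14$, and the distance from $s$ to $s'$ is $7$.

In the \emph{trap stage}, we make the joins of a trap at $f$ that closes with exit $r_3$, and then attach $s'$ to the list $(r_1,q_2)$ in the first way. The port $r_3$ has length $3$, the two joined ports of $s'$ have length $0$, and all other ports have length $1$. The total length is $12$, and the distance from $s$ to $s'$ is $3$. Reversing the list gives a second trap stage.

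Each plain stage is chosen with probability $4/38$ and each trap stage with probability $1/38$. After the last stage, the maze is finished with ports of length $0$.

Fix an agent and a stage, and condition on the earlier stages. Let $Z$ be the distance that the agent walks between its first visits to $s$ and $s'$, with $Z=\infty$ if it never visits $s'$. By Lemma~\ref{lem:scene}(c), $Z$ does not depend on later stages. Let $Y$ be $\min(Z,11)$ minus half the length of the stage. Then $-3\leq Y\leq5$, and $Y\geq0$ in a plain stage. We claim that the mean of $Y$ is at least $1/19$.

If $Z\geq9$ in some plain stage, the mean is at least $(4\cdot2-3-3)/38=1/19$. Assume therefore that $Z<9$ in all nine. In a plain stage, the agent then never \emph{retreats} before reaching $s'$, that is, its distance from $s$ within the stage never falls by $1$ from an earlier value. We reveal the stage step by step. By Lemma~\ref{lem:scene}(c), the path so far is the same in all stages that extend the revealed part.

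By symmetry, let $f$ be the first port in which the agent reaches depth $1$. Add $v$ and join $f$ to the neighboring port of $v$, giving the list $(q_1,q_2,g,q_3)$. Consider the next open port in which the agent reaches depth $1$. It is not $g$, since returning to $s$ is a retreat. It is not $q_2$ or $q_3$, since each of these is joined to $g$ in some plain stage, where walking to its end is a retreat. So it is $q_1$.

Add $w$ and join $q_1$ to the neighboring port of $w$, giving $(r_1,q_2,g,q_3,r_2,r_3)$. The agent cannot return to $v$ without retreating. After joining $q_2$ to $g$, we can join $q_3$ to either $r_1$ or $r_2$ and obtain a plain stage. So the next port in which the agent reaches depth $1$ is $r_3$. It cannot then return to $w$, and it continues to depth $3$.

The agent does the same in the trap stage. There it has walked at least $7$ and is still at distance $4$ from $s'$, so $Y=5$. In the other trap stage $Y\geq-3$. The mean is at least $2/38$, which proves the claim.

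The Azuma--Hoeffding inequality \cite{Azuma} implies that a sum of $m$ variables in $[-5,5]$, each with conditional mean at least $\mu$ given the past, is at most $(\mu-\delta)m$ with probability at most $\exp(-\delta^2m/200)$. Take $\mu=1/19$ and $\delta=1/380$. For some $m=O(\log n)$, this probability is less than $1/n$. By the union bound, there is a maze in which every agent that reaches $T$ walks at least
\[
\tfrac12|G|+\tfrac1{20}m\geq\big(\tfrac12+\tfrac1{280}\big)|G|.
\]
Since $|G|\geq12$, $D\leq\varepsilon$, and $P\leq|G|+\varepsilon$, the stated bound follows when $\varepsilon$ is small in terms of $K$. By Euler's formula, the scene has $3m+2$ obstacles.
\end{proof}

\begin{remark}
On the same scenes, \eqref{eq:JM1} and Remark~\ref{rem:all} show that SwarmBug1 achieves $t_1\leq D+(\frac12+O(\frac{\log n}{n}))P$. Communication is thus essential for its performance. Theorem~\ref{thm:silent} also shows that a silent swarm needs $2^{\Omega(m)}$ agents to achieve the coefficient $\frac12+\frac1{300}$ on all scenes with at most $m$ obstacles.
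\end{remark}

\section{RelayBug}\label{sec:relay}

\subsection{Procedure of RelayBug}

The algorithm leaves the $i$th obstacle that it meets at the point $L_i$ where the boundary meets the $M$-line closest to $T$. The next hit point $H_{i+1}$ is the first obstacle point on the $M$-line beyond $L_i$, and $L_0=S$. Let $p_i$ be the perimeter of the $i$th obstacle, and let $d_i\leq p_i/2$ be the length of the shorter boundary arc from $H_i$ to $L_i$.

A pair that explores the boundary and then goes to $L_i$ walks $p_i-d_i$. A pair that waits for the result walks only $d_i$. The average is exactly $p_i/2$. RelayBug turns this average into a bound for every agent by letting the pair that is above the average stop partway until the average has caught up.

Four agents form two pairs, and the other $n-4$ are \emph{passengers}. Each member of a pair has a planned \emph{route} from $S$, and the two routes of pair $j$ have the same length $a_j$. Put $\beta=(a_1+a_2)/2$. The \emph{allowance} of pair $j$ is $\min(a_j,\beta)$. The pair with the smaller $a_j$, with ties broken arbitrarily, is the \emph{leading pair}. Its allowance covers its whole route.

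\begin{algorithm}[RelayBug]
Initially $a_1=a_2=0$ and $i=1$. All movement is at full speed.
\begin{enumerate}[Step 1:]
\item The leading pair and the passengers move from $L_{i-1}$ along the $M$-line. The segment is appended to the routes of both pairs as it is walked, and the other pair advances along its routes at the same speed. If $T$ is reached, all agents stop. If $H_i$ is reached, go to Step~2.

\item The members of the leading pair follow the boundary in opposite directions until they meet, while all other agents wait. This determines $p_i$, $L_i$, and $d_i$.

\item Extend each route of the leading pair by the half of the boundary just walked and by the shorter arc from the meeting point to $L_i$. Extend the routes of the other pair by the shorter arc from $H_i$ to $L_i$. Each pair advances along its routes until it has used its new allowance, and the passengers take the shorter arc to $L_i$. Select the leading pair anew, increase $i$, and go to Step~1.
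\end{enumerate}
\end{algorithm}

\subsection{Upper bounds of RelayBug}

\begin{theorem}\label{thm:relay}
For every $n\geq4$ and every scene, RelayBug satisfies
\[
\ell_{n-2}\leq D+\tfrac12P,\qquad t_{n-2}\leq D+P.
\]
\end{theorem}

\begin{proof}
The $i$th obstacle does not meet the $M$-line beyond $L_i$. Hence no obstacle is met twice, $\sum p_i\leq P$, and the segments of Step~1 have total length at most $D$.

We show by induction that, at the start of Step~1, each pair has walked exactly its allowance. The leading pair is then at $L_{i-1}$, as required. During Step~1, the numbers $a_1$, $a_2$, and $\beta$ grow at unit rate, so the property is preserved.

Let $a\leq\beta\leq a'$ be the two route lengths and their average at the start of Step~2. The meeting point is at boundary distance $p_i/2-d_i$ from $L_i$. Step~3 therefore replaces these numbers by
\[
a+p_i-d_i,\qquad\beta+p_i/2,\qquad a'+d_i.
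\]
After Step~2, the exploring pair has walked $a+p_i/2$. Its new allowance satisfies
\[
a+\tfrac12p_i\leq\min\big(a+p_i-d_i,\ \beta+\tfrac12p_i\big)\leq a+p_i.
\]
So the pair has not exceeded this allowance and has at most $p_i/2$ left to walk. The allowance of the other pair changes from $\beta$ to $\min(a'+d_i,\beta+p_i/2)$, which lies between $\beta$ and $\beta+p_i/2$. This completes the induction and shows that Step~3 takes time at most $p_i/2$.

No member of a pair walks more than the final value of $\beta$, which is at most $D+\frac12\sum p_i$. A passenger walks at most $D+\sum d_i\leq D+\frac12\sum p_i$. The leading pair and the passengers arrive together. Steps~2 and~3 take time at most $p_i$ in total for the $i$th obstacle, which gives the bound on $t_{n-2}$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $1\leq k\leq n$, and let $P$ count the obstacles that meet $\Delta$. An algorithm for $n$ agents with $\ell_k\leq D+P/2$ in every scene exists if and only if $n\geq\max\{4,k+2\}$. Among the algorithms of Remark~\ref{rem:all}, the same holds when $P$ counts all obstacles.
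\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:three} and~\ref{thm:relay} with Remark~\ref{rem:all}.
\end{proof}

A relay between two single agents attains the bound of Theorem~\ref{thm:last}.

\begin{proposition}\label{prop:two}
In every scene, two agents can both reach $T$ by time $D+P$ while walking at most $2D+P$ in total. For every $n\geq2$, the optimal coefficient of $P$ in a bound on $t_n$ or $\ell_n$ is therefore exactly $1$.
\end{proposition}

\begin{proof}
The agents walk the $M$-line together and use the points $H_i$ and $L_i$ defined above. At $H_i$ they are assigned opposite directions along the boundary, and only one moves at a time. When the moving agent finds a point of the $M$-line that is closer to $T$ than the waiting agent is, they exchange roles. The waiting agent is thus always at the best point found so far. When they meet, they have together walked the boundary exactly once, and they are at $L_i$. The obstacle costs time $p_i$ and total distance $p_i$. Any further agents accompany one of the two, and Theorem~\ref{thm:last} gives optimality.
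\end{proof}

\begin{remark}
SwarmBug1 with two agents also arrives by time $D+P$, but its agents may together walk almost $2p_i$ at an obstacle. Proposition~\ref{prop:two} shows that two agents already attain $D+P/2$ as their average path length. Two more agents are needed only to bound each individual path by this value.
\end{remark}

\section{CONCLUSIONS}

With perimeters counted over the obstacles that meet the disc $\Delta$, a deterministic swarm can keep every path within $D+P/2$ exactly when it has at least four agents and may leave two behind. If all agents must arrive, the best coefficient is $1$, and agents beyond the second do not improve it. Without communication, no swarm size brings the coefficient for the first arrival arbitrarily close to $1/2$.

RelayBug saves distance by waiting, and we have not determined the best coefficient for the first arrival time of a communicating swarm of fixed size. We have also not determined the exact coefficients for two or three agents in path length, or for silent swarms. Finally, our proofs of Theorems~\ref{thm:three} and~\ref{thm:silent} do not cover the case where all obstacles are counted and agents may leave boundaries outside $\Delta$.

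\end{document}
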